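# A Short Proof of the Oracle Property of Nonconvex Penalized Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Li (2001) on the rate of convergence and the oracle property of penalized least squares in a linear model of fixed dimension. The criterion is minimized once, over a thin neighborhood of the true coefficient vector. A single first order inequality gives both the rate and sparsity. These put the minimizer in the interior of the neighborhood, so it is automatically a local minimizer, and its score equation gives asymptotic normality. The penalty is nondecreasing but need not be concave, and Li's condition at the origin is used unchanged. As in the original proof, smoothness of the penalty near the nonzero coefficients must be uniform in the sample size, and we show that the theorems are false otherwise. The oracle property is obtained for a suitable root n consistent local minimizer, and for all of them if the condition at the origin is also uniform. An example shows that this distinction cannot be removed.

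*Abbreviated Title:* A Short Proof of the Oracle Property.
*AMS subject classifications:* 62F12, 62J05.
*Key Words and phrases:* Local minimizer; Oracle property; Penalized least squares; SCAD.

## 1 Introduction

Penalized least squares selects variables by estimating some regression coefficients as exactly zero. Its main large sample justification is the oracle property of Fan and Li (2001): the zero coefficients are identified, and the others are estimated as accurately as under the true submodel.

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be a random sample from the model

$$y=\mathbf x^T\boldsymbol\beta_0+\varepsilon,\qquad E(\varepsilon\mid\mathbf x)=0,\qquad E(\varepsilon^2\mid\mathbf x)=\sigma^2\in(0,\infty),\tag{1.1}$$

where $\boldsymbol\beta_0\in\mathbb R^d$ is fixed and $\mathbf V=E\mathbf x\mathbf x^T$ is finite and positive definite. Write $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T$, where the $s$ components of $\boldsymbol\beta_{10}$ are nonzero, and partition all vectors and matrices accordingly. For a nonrandom penalty $p_n=p_{\lambda_n}$, the criterion is

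$$Q(\boldsymbol\beta)=\frac1{2n}\sum_{i=1}^n(y_i-\mathbf x_i^T\boldsymbol\beta)^2+\sum_{j=1}^dp_n(|\beta_j|).\tag{1.2}$$

The main result of Li (2001, Theorems 3.1 and 3.2) gives conditions on a general penalty under which $Q$ has a local minimizer that is root n consistent, sparse and asymptotically normal.

Proofs for general penalties have mainly followed two routes. The first is that of Fan and Li (2001), Li (2001) and Fan and Peng (2004). In Li's version, a second order expansion of $Q$ on a sphere produces a local minimizer, and a separate analysis of the signs of the partial derivatives gives sparsity. The existence argument is then repeated on the subspace $\boldsymbol\beta_2=\mathbf 0$, and the two minimizers are compared.

The second route solves the problem on that subspace first and bounds the scores of the omitted variables. It must then prove that the restricted solution is a local minimizer in all $d$ directions. Lv and Fan (2009, Theorem 1) and Fan and Lv (2011, Theorem 1) supply second order sufficient conditions for this step when the penalty is concave. The primal-dual witness construction of Loh and Wainwright (2017) has the same structure. Special penalties allow other arguments. The SCAD penalty is constant away from the origin, so one can check directly that the oracle least squares estimator is a local minimizer (Kim, Choi and Oh, 2008). Global minimizers are treated by Knight and Fu (2000) for the $L_q$ penalties and by Huang and Xie (2007) for the SCAD.

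In this paper we minimize $Q$ over a single set: a ball around $\boldsymbol\beta_0$, cut down in the last $d-s$ coordinates to the range where the penalty is steep. Moving one coordinate toward its true value never leaves this set, which gives one inequality for each coordinate. Their sum is the rate of convergence, and the last $d-s$ of them give sparsity. However thin the set is, it has full dimension and the sparse minimizer lies in its interior. Thus there is no restricted problem, no second order expansion of the penalty and no sufficient condition for a local minimum to verify.

Two ingredients are borrowed. Sparsity comes from comparing the score with the slope of the penalty, as in Fan and Li (2001). The rate comes from testing a constrained first order condition in the direction of the true parameter, as in Loh and Wainwright (2015). Our contribution is the choice of a constraint set for which these two steps are the same inequality and also prove existence.

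Section 2 states the conditions and relates them to those of Li (2001). Section 3 contains the proof. Section 4 shows by examples that two points left implicit in the original statements have to be made precise.

## 2 Conditions on the Penalty Function

For $j\le s$ let $\theta_j=|\beta_{j0}|$. Denote

$$a_n=\max_{j\le s}|p_n'(\theta_j)|,\qquad b_n=\max_{j\le s}|p_n''(\theta_j)|,\qquad \alpha_n=n^{-1/2}+a_n,$$

$$\Sigma=\mathrm{diag}\{p_n''(\theta_1),\dots,p_n''(\theta_s)\},\qquad \mathbf b=\big(p_n'(\theta_1)\mathrm{sgn}(\beta_{10}),\dots,p_n'(\theta_s)\mathrm{sgn}(\beta_{s0})\big)^T.$$

**Conditions:**

(A) The function $p_n$ is nondecreasing on $[0,\infty)$ with $p_n(0)=0$, it is twice differentiable at each $\theta_j$, and $a_n\to0$, $b_n\to0$.

(B) For every $C>0$ and $j\le s$, $p_n'(t)$ exists on $|t-\theta_j|\le C\alpha_n$ for large $n$, and
$$\sup_{|t-\theta_j|\le C\alpha_n}|p_n'(t)-p_n'(\theta_j)|=o(\alpha_n).$$

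(C) The derivative $p_n'(t)$ exists for small $t>0$, and $\displaystyle\liminf_{n\to\infty}\ \liminf_{t\to0^+}\sqrt n\,p_n'(t)=+\infty$.

Conditions (A) and (C) are Li's, the latter being condition (3.4) of that paper. Condition (B) makes precise Li's remaining assumption, that $p_n''$ is continuous at each $\theta_j$. The original proof uses this continuity uniformly in $n$, when it expands $p_n'$ about $\theta_j$ with slope $p_n''(\theta_j)+o_P(1)$. Such uniformity and $b_n\to0$ imply (B), by the mean value theorem. Later papers state a uniformity assumption explicitly; see Condition (D) of Fan and Peng (2004) and Condition (P1) of Gauss and Nagler (2026). With continuity only for each fixed $n$, both theorems are false (Examples 1 and 2).

We record two immediate consequences. A random radius $\rho_n=O_P(\alpha_n)$ is at most $C\alpha_n$ with probability close to one when $C$ is large, so (B) gives

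$$\max_{j\le s}\ \sup_{|t-\theta_j|\le\rho_n}|p_n'(t)-p_n'(\theta_j)|=o_P(\alpha_n).\tag{2.1}$$

Next, (C) provides numbers $\kappa_n>0$ and $r_n>0$ such that, for large $n$,

$$p_n'(t)\ge\kappa_n\ \text{ on }(0,r_n],\qquad\text{and}\qquad\sqrt n\,\kappa_n\to\infty.\tag{2.2}$$

Indeed, take $\kappa_n=\min\{1,\frac12\liminf_{t\to0^+}p_n'(t)\}$ and then $r_n$ small enough. Condition (C) puts no lower bound on $r_n$, which may be much smaller than $n^{-1/2}$.

## 3 Oracle Properties

Let $\mathbf V_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ and $\mathbf W=n^{-1}\sum_i\mathbf x_i\varepsilon_i$. By the law of large numbers and the central limit theorem,

$$\mathbf V_n\to\mathbf V\ \text{ in probability},\qquad\sqrt n\,\mathbf W\to N(\mathbf 0,\sigma^2\mathbf V)\ \text{ in distribution}.\tag{3.1}$$

The negative gradient of the least squares term in (1.2) is the score

$$\mathbf S(\boldsymbol\beta)=\mathbf W-\mathbf V_n(\boldsymbol\beta-\boldsymbol\beta_0).$$

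Let $\mu_n$ be the smallest eigenvalue of $\mathbf V_n$, and put $R_n=(\|\mathbf W\|+3\sqrt d\,\alpha_n)/\mu_n$. By (3.1), $R_n=O_P(\alpha_n)$. Hence, under (A) and (B), it follows from (2.1) that the event

$$E_n=\Big\{\mu_n>0,\quad R_n<\min_{j\le s}\theta_j,\quad |p_n'(t)|\le2\alpha_n\text{ whenever }|t-\theta_j|\le R_n,\ j\le s\Big\}$$

has probability tending to one. The following lemma is deterministic.

**Lemma 3.1** *Fix a sample in $E_n$. Let $\kappa\ge0$ and $r>0$ be such that $p_n(t)-\kappa t$ is left-continuous and nondecreasing on $(0,r]$. Then $Q$ attains its minimum over*

$$K=\{\boldsymbol\beta:\ \|\boldsymbol\beta-\boldsymbol\beta_0\|\le R_n,\ \ |\beta_j|\le r\text{ for }j>s\}.$$

*Every minimizer $\widehat{\boldsymbol\beta}$ satisfies $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|<R_n$, and $|S_j(\widehat{\boldsymbol\beta})|\ge\kappa$ for each $j>s$ with $\widehat\beta_j\ne0$.*

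**Proof.** The minimum is attained because $Q$ is lower semicontinuous on the compact set $K$. Write $\mathbf u=\widehat{\boldsymbol\beta}-\boldsymbol\beta_0$ and $\mathbf S=\mathbf S(\widehat{\boldsymbol\beta})$.

If $u_j\ne0$, move $\widehat\beta_j$ a small distance $h>0$ toward $\beta_{j0}$. The new point is in $K$, so $Q$ does not decrease. The least squares term changes by $h\,\mathrm{sgn}(u_j)S_j+O(h^2)$. The penalty rises by at most $2\alpha_nh$ if $j\le s$, and falls by at least $\kappa h$ if $j>s$. Dividing by $h$ and letting $h\to0$, we obtain

$$\mathrm{sgn}(u_j)\,S_j\ \ge\ \begin{cases}-2\alpha_n,&j\le s,\\ \kappa,&j>s,\end{cases}\qquad\text{whenever }u_j\ne0.\tag{3.2}$$

The case $j>s$ gives the last assertion. Multiplying (3.2) by $|u_j|$ and summing over $j$ gives

$$-2\sqrt s\,\alpha_n\|\mathbf u\|\ \le\ \mathbf u^T\mathbf S\ \le\ \|\mathbf W\|\,\|\mathbf u\|-\mu_n\|\mathbf u\|^2.$$

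Thus $\|\mathbf u\|\le(\|\mathbf W\|+2\sqrt s\,\alpha_n)/\mu_n<R_n$. ∎

These bounds hold for all minimizers over $K$ at once, so it does not matter which one is selected below. Outside $E_n$ the estimator may be defined arbitrarily.

**Theorem 3.1** *In model (1.1), suppose that (A) and (B) hold and that $p_n$ is left-continuous. Then there is a $\widehat{\boldsymbol\beta}$ with $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2}+a_n)$ which is a local minimizer of $Q$ with probability tending to one.*

**Proof.** Apply Lemma 3.1 with $\kappa=0$ and $r=R_n$. Then $K$ is a ball of radius $R_n=O_P(\alpha_n)$, and $\widehat{\boldsymbol\beta}$ lies in its interior. ∎

Left continuity only ensures that $Q$ attains its minimum on a closed ball, which the original proof also takes for granted. It need not be assumed in the next theorem.

**Theorem 3.2** *In model (1.1), suppose that (A), (B) and (C) hold and that $a_n=O(n^{-1/2})$. Then there is a root n consistent $\widehat{\boldsymbol\beta}$ which is a local minimizer of $Q$ with probability tending to one and has the following properties.*

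*(i) (**Sparsity**) $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$.*

*(ii) (**Asymptotic normality**) In distribution,*

$$\sqrt n(\mathbf V_{11}+\Sigma)\left\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(\mathbf V_{11}+\Sigma)^{-1}\mathbf b\right\}\to N(\mathbf 0,\sigma^2\mathbf V_{11}).$$

*Moreover, for any $\kappa_n$ and $r_n$ as in (2.2), properties (i) and (ii) hold for every root n consistent local minimizer with $P(\max_{j>s}|\widehat\beta_j|\le r_n)\to1$. In particular, they hold for all root n consistent local minimizers if (2.2) holds with $\sqrt n\,r_n\to\infty$.*

**Proof.** Apply Lemma 3.1 with $\kappa=\kappa_n$ and $r=r_n$. Since $\alpha_n=O(n^{-1/2})$, the minimizer $\widehat{\boldsymbol\beta}$ is root n consistent, and so $\mathbf S(\widehat{\boldsymbol\beta})=O_P(n^{-1/2})$. As $\sqrt n\,\kappa_n\to\infty$, we have $\|\mathbf S(\widehat{\boldsymbol\beta})\|<\kappa_n$ with probability tending to one. The lemma then forces $\widehat{\boldsymbol\beta}_2=\mathbf 0$, which is (i). Now $\widehat{\boldsymbol\beta}$ satisfies all the inequalities defining $K$ strictly, so it is a local minimizer of $Q$ on $\mathbb R^d$.

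For $j\le s$, the equation $\partial Q(\widehat{\boldsymbol\beta})/\partial\beta_j=0$ reads $S_j(\widehat{\boldsymbol\beta})=p_n'(|\widehat\beta_j|)\,\mathrm{sgn}(\beta_{j0})$. By (2.1), the first block of the score therefore satisfies

$$\mathbf S_1(\widehat{\boldsymbol\beta})=\mathbf b+o_P(\alpha_n).\tag{3.3}$$

When $\widehat{\boldsymbol\beta}_2=\mathbf 0$, the left side is $\mathbf W_1-\mathbf V_{n,11}(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})$. Also $\mathbf V_{n,11}=\mathbf V_{11}+\Sigma+o_P(1)$, because $b_n\to0$. Hence

$$(\mathbf V_{11}+\Sigma)(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})+\mathbf b=\mathbf W_1+o_P(n^{-1/2}),$$

and (ii) follows from (3.1).

Finally, the case $j>s$ of (3.2) used only a small move of $\widehat\beta_j$ toward zero. It therefore holds at any local minimizer with $0<|\widehat\beta_j|\le r_n$. The above proofs of (i) and (ii) then apply unchanged to the minimizers in the second assertion. ∎

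**Remark:** Li (2001) does not list $a_n=O(n^{-1/2})$ as a hypothesis, but states the theorem for a root n consistent local minimizer. Nothing is lost by our formulation. Any such minimizer satisfies (3.3), whose derivation uses neither sparsity nor this bound on $a_n$, and its score is $O_P(n^{-1/2})$. Thus $a_n\le\|\mathbf b\|\le O_P(n^{-1/2})+o_P(a_n)$, which forces $a_n=O(n^{-1/2})$.

We now apply the theorem to the usual penalties. The SCAD penalty has $p_n'(t)=\min\{\lambda_n,(a\lambda_n-t)_+/(a-1)\}$ with $a>2$, and the hard thresholding penalty has $p_n'(t)=2(\lambda_n-t)_+$. Let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. For large $n$ both penalties are constant on a fixed neighborhood of each $\theta_j$, so (A) and (B) hold with $\mathbf b=\mathbf 0$ and $\Sigma=0$. Also (2.2) holds with $\kappa_n=\lambda_n$ and $r_n=\lambda_n/2$. Therefore every root n consistent local minimizer is sparse with probability tending to one, and $\sqrt n(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\to N(\mathbf 0,\sigma^2\mathbf V_{11}^{-1})$.

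For the $L_q$ penalty $p_n(t)=\lambda_nt^q/q$ with $0<q<1$, let $0<\lambda_n=o(n^{-1/2})$. The first two derivatives are $O(\lambda_n)$ uniformly near each $\theta_j$, and $p_n'(0^+)=\infty$. Thus (A)–(C) hold, and some local minimizer has the same oracle property, however fast $\lambda_n$ decreases. If in addition $\sqrt n\,\lambda_n^{1/(2-q)}\to\infty$, we may take $\kappa_n=r_n=\lambda_n^{1/(2-q)}$, and all root n consistent local minimizers have it.

## 4 Examples

The first two examples show that (B) cannot be replaced by smoothness of each $p_n$ near $\theta_j$. In both, $d=s=1$, $\beta_0=1$, $x=\pm1$ with equal probabilities, and $\varepsilon$ is standard normal and independent of $x$. Up to a constant,

$$Q(\beta)=\tfrac12(\beta-z)^2+p_n(|\beta|),\qquad z\sim N(1,1/n).$$

Put $m_n=1-1/n$. Each penalty below is constant on $[m_n,\infty)$, so it is infinitely differentiable near $1$ and $a_n=b_n=0$. Its slope at the origin stays bounded away from zero. Hence (A) and (C) hold. Here $\lambda_n$ does not tend to zero, which the general theorems do not require.

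**Example 1.** (No consistent local minimizer) Take the hard thresholding penalty with $\lambda_n=m_n$. For $\beta>0$,

$$Q'(\beta)=\beta-z+2(m_n-\beta)_+\ge m_n-z.$$

The event $z<m_n$ has probability tending to $1/2$, and on it $Q$ has no positive local minimizer. Thus the conclusion of Theorem 3.1 fails.

**Example 2.** (A nonnormal limit) Take the SCAD penalty with $a\lambda_n=m_n$. Since $a>2$, $Q$ is strictly convex. With probability tending to one $z>2\lambda_n$, and solving $Q'=0$ then gives the unique local minimizer

$$\widehat\beta=m_n+g(z-m_n),\qquad g(v)=\begin{cases}v,&v\ge0,\\ \dfrac{a-1}{a-2}\,v,&v<0.\end{cases}$$

Hence $\sqrt n(\widehat\beta-1)\to g(Z)$ in distribution, where $Z$ is standard normal. The estimator is root n consistent, but (ii) fails.

The last example shows that (A)–(C) do not make every root n consistent local minimizer sparse. Under Li's condition (C), the theorem must therefore be understood as a statement about a suitably chosen one.

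**Example 3.** (A nonsparse local minimizer) In any model (1.1) with $1\le s<d$, take $p_n'(t)=(1-nt)_+$ and $p_n(0)=0$. Conditions (A)–(C) hold, with $a_n=0$ for large $n$. By (3.1), the ordinary least squares estimator is root n consistent with a nondegenerate normal limit. So, with probability tending to one, all its components exceed $1/n$ in absolute value. The penalty is constant near such a point. Thus the ordinary least squares estimator is a local minimizer of $Q$ with no zero component. The sparse local minimizer of Theorem 3.2 exists alongside it, and is found by taking $\kappa_n=1/2$ and $r_n=1/(2n)$.
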